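\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\opt{{\rm OPT}}
\def\eop{\hfill\fbox{}\medskip}
\def\E{\mathbb{E}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Property}{Property}
\date{}

\begin{document}
\begin{center}
\LARGE
Scheduling a single machine with precedence constraints:
polylogarithmic compression yields the optimal maximum lateness
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Minimizing the maximum lateness of non-preemptive jobs with release times on one machine is strongly NP-hard. We ask how much the jobs must be compressed before an efficient algorithm can reach the optimal lateness. For independent jobs, a constant factor is known to suffice. We show that under arbitrary precedence constraints the answer is polylogarithmic. A factor $O(\log^{14}n)$ suffices in quasi-polynomial time, whereas $(\log n)^{1-\delta}$ does not, unless NP has randomized quasi-polynomial algorithms. In polynomial time we achieve $O(n^\delta)$ for every fixed $\delta>0$.

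The main step is a rounding theorem for the min--max $s$--$t$ cut problem in directed graphs with many cost scenarios. It gives a polylogarithmic approximation for that problem in quasi-polynomial time. The same follows for the makespan of precedence-constrained jobs on dedicated machines, together with an $O(n^\delta)$-approximation in polynomial time. Unless ${\rm NP}={\rm ZPP}$, this refutes the conjecture of Davies et al.\ that the latter problem is hard to approximate within a polynomial factor.
\end{abstract}

\section{Introduction}

In most scheduling models the length of a job is a given number. A manufacturer, however, can often shorten a job by paying for additional resources. We study how much shortening is needed to overcome the computational hardness of the following problem.

One machine has to process $n\ge2$ jobs without preemption. Job $j$ has a {\em release time} $r_j$, a {\em due date} $d_j$, an initial {\em processing time} $a_j\ge0$ and a {\em unit compression cost} $c_j\ge0$. We are also given a partial order $\prec$ on the jobs and a budget $U\ge0$. All numbers are integers.

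A schedule $S$ shortens job $j$ by an integer $x_j\in[0,a_j]$, at the total {\em cost} $\sum_jc_jx_j$. In addition, all jobs may be compressed at a common {\em rate} $\gamma\ge1$, which amounts to using a machine of speed $\gamma$. Job $j$ then takes
$$p_j=(a_j-x_j)/\gamma$$
time units. The schedule specifies a sequence of all jobs that extends $\prec$, and starting times $s_j\ge r_j$. No job, even one of length zero, starts before the previous job of the sequence is completed. The {\em lateness} of $S$ is
$$L(S)=\max_j\,(s_j+p_j-d_j).$$
Let $L^{\opt}$ be the minimum lateness of a schedule of rate $1$ and cost at most $U$. This number is an integer. We denote the problem of finding it by $1|r_j,prec,compressible(U)|L_{\max}$. It is strongly NP-hard already for independent jobs and $U=0$ \cite{GJ}. Since $L^{\opt}$ may be zero, a bound on the ratio $L(S)/L^{\opt}$ is not a useful goal.

Vakhania, Werner and Reynoso \cite{VWR}, who considered independent jobs, proposed another goal: tell the manufacturer an amount of additional resources with which the optimum can be reached efficiently. We measure this amount by the rate $\gamma$ at which an algorithm can guarantee $L(S)\le L^{\opt}$. For independent jobs and $U=0$, a constant rate suffices \cite{BCK,ILMT}. Under precedence constraints we know of no earlier guarantee of this kind. We prove the following.

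\begin{itemize}
\item A schedule with $L(S)\le L^{\opt}$, cost at most $5U$ and rate $O(\log^{14}n)$ can be found in quasi-polynomial time. For every fixed $\delta>0$, rate $O(n^\delta)$ can be achieved in polynomial time (Theorem \ref{single}).
\item Under standard assumptions, no constant rate can be achieved in polynomial time, and rate $(\log n)^{1-\delta}$ cannot be achieved in quasi-polynomial time. This holds even for chains and $U=0$ (Theorem \ref{hard}).
\item In a directed graph with $N$ vertices and $K$ cost functions, an $s$--$t$ cut whose largest cost is within $O(\log^{13}N\log 2K)$ of the optimum can be found in quasi-polynomial time (Theorem \ref{cut}). This is the tool behind the first result.
\item The makespan of precedence-constrained jobs on dedicated machines can be approximated within $O(\log^{15}n)$ in quasi-polynomial time, and within $O(n^\delta)$ in polynomial time (Theorem \ref{dedicated}).
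\end{itemize}

The algorithms are randomized. Their output is always correct, and the running times are expected values.

Section 2 reviews the related work. Section 3 turns schedules into cuts and introduces a linear program. Section 4 contains the algorithms, Section 5 the lower bound, and Section 6 some closing remarks.

\section{Literature Review and Applications}

The study of controllable processing times goes back to Vickson \cite{Vic}; see \cite{SS} for a survey. For one machine with release and delivery times, Zdrza{\l}ka \cite{Zdr} gave a constant-factor approximation. Schuurman and Woeginger \cite{SW} and Mastrolilli \cite{Mas} gave approximation schemes, the latter with precedence constraints. The error of these methods grows with the length of the schedule, so they may miss due dates that can be met. Precedence constraints cause no difficulty if preemption is allowed and the processing times are fixed \cite{BLLR}. The approach of \cite{VWR} compresses the jobs that delay the critical parts of Jackson's schedule. We take our question from that paper, but use none of its results.

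A common compression rate is also known as speed augmentation. For independent jobs, Bansal et al.\ \cite{BCK} meet any feasible set of deadlines at a constant speed in polynomial time. Im, Li, Moseley and Torng \cite{ILMT} do so at speed $2+\delta$ in quasi-polynomial time. Recent work on maximizing the number of jobs completed on time, such as \cite{AGTW}, also concerns independent jobs.

If every job has its own prescribed machine and the precedence graph is arbitrary, one obtains a job shop that allows assembly and disassembly. Davies et al.\ \cite{DKR} call this {\em unique machine precedence scheduling}. They conjectured that its makespan is NP-hard to approximate within $n^\delta$ for some $\delta>0$, even for unit jobs, and derived from this a hardness result for related machines. Polylogarithmic approximations are known for the classical job shop, where the order consists of chains \cite{SSW}. We are not aware of an earlier subpolynomial ratio for general orders.

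The min--max $s$--$t$ cut problem arises in robust optimization. It is strongly NP-hard for two scenarios \cite{ABV}. With $K$ scenarios it has no $(\log K)^{1-\delta}$-approximation unless NP has quasi-polynomial algorithms \cite{KZ}, while minimizing the sum of the costs gives ratio $K$. Charikar, Gupta and Schwartz \cite{CGS} obtained ratio $O(\sqrt N)$ for undirected graphs when each scenario consists of the edges at one vertex. For the min--max {\em path} problem, polylogarithmic ratios in quasi-polynomial time were found in \cite{LXZ,MOT}. A path can be split at a middle vertex into two independent problems. A cut has no such decomposition, and our main task is to find a substitute.

We use several known ideas. The linear program is that of Sherali and Adams \cite{SA}. Our regions of the time axis resemble the landmarks of Cohen-Addad et al.\ \cite{CLMM}. Random shifts that make near-ties rare come from network decomposition \cite{LS,MPX,EN}. An induction on exponential moments with a small loss per level was used in \cite{GKL,LXZ}. The last step of Theorem \ref{dedicated} follows \cite{SSW}, and the tests in Section 5 follow the label cover reductions for min--max selection problems \cite{KKZ}. To our knowledge, the layered max--min recursion of Section 4.1 is new.

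\section{Preliminaries and basic properties}

Fix an integer trial value $L$ of the lateness. The {\em window} of job $j$ is $W_j=[r'_j,d'_j]$, where
$$r'_j=\max\{r_i: i\preceq j\},\qquad d'_j=L+\min\{d_i: j\preceq i\}.$$
A schedule has lateness at most $L$ exactly when every job runs within its window. If $i\prec j$, then $r'_i\le r'_j$ and $d'_i\le d'_j$. If some window is empty, then $L<L^{\opt}$, so we assume that none is.

Let $t_0=\min_jr'_j-1$. As long as some job has $r'_j>t_k$, let
$$t_{k+1}=\min\{d'_j:r'_j>t_k\}.$$
This gives points $t_1<\dots<t_m$ with $1\le m\le n$. Every window contains one of them, and every interval $(t_k,t_{k+1}]$ with $0\le k<m$ contains a window. Put $t_{m+1}=\max_jd'_j+1$. For $0\le k\le m$, we call $R_k=[t_k,t_{k+1}]$ a {\em region} and write $W_{jk}=W_j\cap R_k$.

An {\em assignment} gives each job $j$ a region $k(j)$ with $W_{j,k(j)}\ne\emptyset$, so that $i\prec j$ implies $k(i)\le k(j)$. It also declares each job {\em full} or {\em void}. Its {\em cost} is the sum of $c_ja_j$ over the void jobs. It has {\em load} at most $\rho$ if, whenever $W_{ik}\ne\emptyset$,
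\begin{equation}\label{load}
\sum\{a_j:\ j\mbox{ is full},\ k(j)=k,\ W_{jk}\subseteq W_{ik}\}\le\rho\,|W_{ik}|.
\end{equation}

\begin{Property}\label{to}
If $L\ge L^{\opt}$, there is an assignment of cost at most $5U/4$ and load at most $10$.
\end{Property}
Proof. Take an optimal schedule. Declare $j$ void if $x_j\ge4a_j/5$. This gives the bound on the cost, and every full job has $a_j\le5p_j$. Let $k(j)=k$ if the midpoint of the execution interval of $j$ lies in $[t_k,t_{k+1})$. This respects $\prec$.

The open execution interval of $j$ cannot contain both $t_k$ and $t_{k+1}$. For $k\in\{0,m\}$, one of these points lies outside all windows. For the other values of $k$, the interval would contain the whole window of another job, which could then neither precede nor follow $j$. Hence the first or the second half of job $j$ runs within $W_{jk}$. These halves do not overlap, so the jobs counted in (\ref{load}) satisfy $\sum p_j/2\le|W_{ik}|$.\eop

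\begin{Property}\label{from}
An assignment of load at most $\rho$, where $\rho\ge1$, can be converted in polynomial time to a schedule of the same cost, rate $2\rho$ and lateness at most $L$.
\end{Property}
Proof. Set $x_j=a_j$ for void jobs and $x_j=0$ for full jobs. Consider the jobs assigned to $R_k$. Call $j$ a {\em left} job if $r'_j\le t_k$, and a {\em right} job otherwise. For a left job, $W_{jk}$ begins at $t_k$. For a right job, $W_{jk}$ ends at $t_{k+1}$, because $W_j$ contains one of $t_1,\dots,t_m$.

Run the left jobs without idle time from $t_k$ on, in non-decreasing order of $d'_j$. Run the right jobs without idle time so that they end at $t_{k+1}$, in non-decreasing order of $r'_j$. Break ties by a fixed linear extension of $\prec$.

By (\ref{load}), a left job $i$ is completed by time $t_k+|W_{ik}|/2$. Likewise, a right job $i$ starts no earlier than $t_{k+1}-|W_{ik}|/2$. So all jobs run within their windows, and the two groups do not overlap. Finally, suppose $i\prec j$ are assigned to the same region. If $j$ is a left job, then so is $i$, and within either group $i$ comes before $j$.\eop

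\subsection{From assignments to cuts}

An instance of the {\em cut problem} has a set $V$ of $N$ points, including a source $v^+$ and a sink $v^-$. An {\em arc} is an ordered pair of distinct points. Some arcs are {\em forbidden}, and we are given non-negative rational weight vectors $w^0,w^1,\dots,w^K$ on the arcs, where $K\ge1$.

The arc $(u,v)$ {\em leaves} a set $X$ if $u\in X$ and $v\notin X$. We write $w(X)$ for the total weight of the arcs leaving $X$. A {\em cut} is a set that contains $v^+$, does not contain $v^-$, and is left by no forbidden arc. It is {\em good} if $w^i(X)\le1$ for all $i$.

To encode assignments, create for each job $j$ a path
$$v^+=v_{j,0},\ v_{j,1},\ \dots,\ v_{j,2m+2}=v^-,$$
and forbid the reversals of its arcs. A cut then contains an initial segment of the path, so exactly one arc of the path leaves it. The arc $(v_{j,2k},v_{j,2k+1})$ means that $j$ is full and $k(j)=k$. The next arc means that $j$ is void and $k(j)=k$. Both are forbidden if $W_{jk}=\emptyset$. For $i\prec j$ and $1\le k\le m$ we also forbid $(v_{i,2k},v_{j,2k})$. Since $v_{j,2k}$ lies in the cut exactly when $k(j)\ge k$, the cuts correspond to the assignments.

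The vector $w^0$ puts weight $4c_ja_j/(5U)$ on each void arc of job $j$. For each inequality (\ref{load}) there is one further vector. It puts weight $a_j/(10|W_{ik}|)$ on the arc $(v_{j,2k},v_{j,2k+1})$ of every job with $\emptyset\ne W_{jk}\subseteq W_{ik}$. If a denominator is zero, we use the zero vector and forbid the arcs with a positive numerator. The construction gives the following.

\begin{Property}\label{encode}
This instance has $N,K=O(n^2)$. If $L\ge L^{\opt}$, it has a good cut. A cut with $w^0(X)\le4$ and $w^i(X)\le\alpha$ for $i\ge1$ gives an assignment of cost at most $5U$ and load at most $10\alpha$.
\end{Property}

\subsection{The linear program}

A {\em pattern} is a set of literals $u$ or $\bar u$, where $u\in V$. They are read as ``$u\in X$'' and ``$u\notin X$''. A {\em system of level $\ell$} assigns a number $P(B)\ge0$ to every pattern with $|B|\le2\ell+2$, so that
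\begin{equation}\label{system}
P(\emptyset)=1,\qquad P(B)=P(B,u)+P(B,\bar u)\quad(|B|\le2\ell+1,\ u\in V).
\end{equation}
Here a comma denotes union. A weight vector $w\ge0$ is {\em admissible} for $P$ if
\begin{equation}\label{adm}
\sum_{e=(u,v)}w_e\,P(B,u,\bar v)\le P(B)\qquad(|B|\le2\ell).
\end{equation}

We write $\mu(u)=P(u)$, and $\pi(e)=P(u,\bar v)$ for $e=(u,v)$. By (\ref{system}), adding literals to a pattern cannot increase its value. Hence
\begin{equation}\label{diff}
\mu(u)-\mu(v)\le\pi(u,v).
\end{equation}
For $\ell\ge1$ and $\pi(y,z)>0$, define $P_{yz}(B)=P(B,y,\bar z)/\pi(y,z)$, and let $\mu_{yz}$ and $\pi_{yz}$ be the corresponding values. The next facts follow by substitution in (\ref{system}) and (\ref{adm}).

\begin{Property}\label{cond}
$P_{yz}$ is a system of level $\ell-1$, and $\pi_{yz}(e)\le\pi(e)/\pi(y,z)$ for every arc $e$. If $w$ is admissible for $P$, then $\sum_ew_e\pi(e)\le1$, and every $w'$ with $0\le w'\le w$ is admissible for $P_{yz}$.
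\end{Property}

The linear program ${\rm LP}_\ell$ asks for a system of level $\ell$ for which $w^0,\dots,w^K$ are admissible, $\mu(v^+)=1$, $\mu(v^-)=0$, and $\pi(e)=0$ on the forbidden arcs. It has $KN^{O(\ell+1)}$ variables and constraints. A good cut gives a solution: let $P(B)=1$ if the cut satisfies all literals of $B$, and $P(B)=0$ otherwise.

\subsection{Random shifts}

Call a random integer $\Gamma\ge0$ {\em $\varepsilon$-geometric} if $\Pr[\Gamma\ge g]=(1-\varepsilon)^g$ for $g=0,1,\dots$. The following is a discrete form of a known fact about exponential shifts \cite{MPX,EN}.

\begin{Property}\label{shift}
Take a finite non-empty list of reals and a number $\omega>0$. Add $\omega\Gamma_i$ to the $i$th entry, where the $\Gamma_i$ are independent and $\varepsilon$-geometric. Let $\nu$ count the resulting entries that are greater than their maximum minus $\omega$. Then $\Pr[\nu>k]\le\varepsilon^k$ for all integers $k\ge0$. In particular, $\E\nu\le1/(1-\varepsilon)$.
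\end{Property}
Proof. Generate the shifts as follows. Initially all entries are active. Repeatedly take a smallest active entry. With probability $\varepsilon$ deactivate it, and otherwise increase it by $\omega$. The entries are deactivated in non-decreasing order of their final values.

We may assume that $k$ is positive and smaller than the length of the list. Consider the deactivation that leaves $k$ active entries. The deactivated value is the $(k+1)$st largest final value, and the active entries are already at least as large. If $\nu>k$, none of them is increased again. This has probability $\varepsilon^k$.\eop

\section{The algorithms}

\subsection{The rounding algorithm}

Fix an integer $M$ with $2\le M\le N$, which trades accuracy for time. Put
\begin{gather*}
b=\lceil\log_2N\rceil,\qquad\varepsilon=\frac1{40b},\qquad\Lambda=240b^2,\\
\Delta=10M\Lambda^2,\qquad Q=\frac{3\Delta}{\varepsilon},\qquad\lambda=\frac{\varepsilon}{16b^2Q^2}.
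\end{gather*}
Thus $Q=O(Mb^5)$ is an integer and $1/\lambda=O(M^2b^{13})$.

Cutting $\mu$ at a random threshold gives small expected weights, but it may cut many arcs of one weight vector at once. We instead build an integer function $h\approx Q\mu$ as a sum of independent steps, one for each thin layer of values of $\mu$.

To make the step within a layer, we condition on a point $y$ above the layer being in the cut and a point $z$ below it being outside. This multiplies $\pi$ by at most $Q$ and preserves admissibility. We solve these smaller problems recursively and combine them by a maximum over $y$ and a minimum over $z$. Random shifts ensure that a typical arc depends on only one pair $(y,z)$. A random choice among about $Q$ thresholds then recovers the factor $Q$.

The input is a system $P$ of level $\ell\le b$ and a set $A\subseteq V$ with $|A|\le M^\ell$. All recursive calls and random draws are independent.

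\medskip\noindent{\bf Algorithm 1.} ${\rm Round}(A,P)$.

\smallskip\noindent{\bf Step 0.} Let $\kappa(u)=\lfloor Q\mu(u)\rfloor$ for $u\in A$. IF $|A|\le1$ THEN RETURN $\kappa$. Otherwise form the {\em layers} $A_k=\{u\in A:\kappa(u)=k\}$, $0\le k\le Q$. Call a layer {\em light} if $|A_k|\le|A|/M$.

\smallskip\noindent{\bf Step 1.} For each light layer $A_k$, let
$$Y=\{u\in A:\kappa(u)>k\},\qquad Z=\{u\in A:\kappa(u)<k\}.$$
IF $Y=\emptyset$ THEN $X_k:=\emptyset$, ELSE IF $Z=\emptyset$ THEN $X_k:=A$, ELSE do the following.
\begin{enumerate}
\item[(a)] For all $y\in Y$ and $z\in Z$, let $h_{yz}:={\rm Round}(A_k,P_{yz})$.
\item[(b)] Draw an $\varepsilon$-geometric $\Gamma_x$ for each $x\in Y\cup Z$. Set $\zeta_y=6M\Lambda\Gamma_y$ and $\xi_z=3M\Gamma_z$. Repeat the whole draw until the shifts are {\em regular}, as defined below.
\item[(c)] For $u\in A_k$, let
$$G(u)=\max_{y\in Y}\ \min_{z\in Z}\ \bigl(h_{yz}(u)+\zeta_y-\xi_z\bigr).$$
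Draw $\theta$ uniformly from $\{\Delta+1,\dots,Q-\Delta-1\}$, and set
$$X_k:=Y\cup\{u\in A_k:G(u)\ge\theta\}.$$
\end{enumerate}

\noindent{\bf Step 2.} RETURN $h$, where $h(u)$ is the number of light layers $A_k$ with $u\in X_k$.

\bigskip

By (\ref{diff}), in Step 1 we have
\begin{equation}\label{gap}
\pi(y,z)\ge1/Q\qquad(y\in Y,\ z\in Z).
\end{equation}
Also $|A_k|\le M^{\ell-1}$, so the recursive calls are well defined.

It remains to define regularity. Let $m_{yz}(u)=Q\mu_{yz}(u)$ and $g_y(u)=\min_zm_{yz}(u)$. For $u,v\in A_k$ and $y\in Y$, put
\begin{align*}
Y(u)&=\bigl\{y\in Y:\ g_y(u)+\zeta_y>\max_{y'}\,(g_{y'}(u)+\zeta_{y'})-6M\Lambda\bigr\},\\
Z(v,y)&=\bigl\{z\in Z:\ m_{yz}(v)-\xi_z<\min_{z'}\,(m_{yz'}(v)-\xi_{z'})+3M\bigr\}.
\end{align*}
The shifts are {\em regular} if every $\Gamma_x$ is at most $\Lambda$ and each of these sets has at most $2b$ elements. For an arc $e=(u,v)$ within $A_k$, let
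$$\Pi(e)=\{(y,z):\ y\in Y(u),\ z\in Z(v,y)\}.$$
None of these sets depends on the results of the recursive calls.

\begin{Property}\label{regular}
A draw in Step 1(b) is regular with probability at least $1-\varepsilon$. For the accepted draw, $|\Pi(e)|\le4b^2$ and $\E|\Pi(e)|\le(1-\varepsilon)^{-3}$.
\end{Property}
Proof. Some $\Gamma_x$ exceeds $\Lambda$ with probability at most
$$Ne^{-\varepsilon\Lambda}\le e^{-5b}\le\varepsilon/2.$$
There are at most $N^2$ sets $Y(u)$ and $Z(v,y)$. By Property \ref{shift}, one of them has more than $2b$ elements with probability at most $N^2\varepsilon^{2b}\le\varepsilon\,4^b40^{-b}\le\varepsilon/2$.

In a single draw, $Y(u)$ depends only on the $\zeta_y$, and $Z(v,y)$ only on the $\xi_z$. Hence, by Property \ref{shift},
$$\E|\Pi(e)|=\sum_y\Pr[y\in Y(u)]\ \E|Z(v,y)|\le(1-\varepsilon)^{-2}.$$
Conditioning on regularity multiplies this by at most $(1-\varepsilon)^{-1}$. The bound $4b^2$ follows from the definition of regularity.\eop

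\begin{Property}\label{accurate}
The output always satisfies $|h(u)-Q\mu(u)|\le M$ for all $u\in A$.
\end{Property}
Proof. This is clear if $|A|\le1$. Otherwise, for every light layer, $u\in X_k$ if $k<\kappa(u)$, and $u\notin X_k$ if $k>\kappa(u)$. At most $M-1$ layers are not light. So $\kappa(u)-M+1\le h(u)\le\kappa(u)+1$.\eop

From now on we consider only arcs with both ends in $A$. No such arc leaves $X_k$ if $Y$ or $Z$ is empty. So fix a layer for which Steps 1(a)--(c) are executed. An arc that leaves $X_k$ is of one of three kinds:
\begin{itemize}
\item an {\em inner} arc, with both ends in $A_k$;
\item a {\em border} arc, from $Y$ to $A_k$ or from $A_k$ to $Z$;
\item a {\em jumping} arc, from $Y$ to $Z$.
\end{itemize}
Given the shifts and the functions $h_{yz}$, let $D(e)$ be the number of values of $\theta$ for which $e$ leaves $X_k$. We write $t^+=\max\{t,0\}$.

\begin{Property}\label{count}
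For a border arc, $D(e)\le Q^2\pi(e)$. For an inner arc $e=(u,v)$,
$$D(e)\le\sum_{(y,z)\in\Pi(e)}\bigl(h_{yz}(u)-h_{yz}(v)\bigr)^+.$$
\end{Property}
Proof. By Property \ref{accurate}, $h_{yz}$ differs from $m_{yz}$ by at most $M$. By regularity, $h_{yz}+\zeta_y-\xi_z$ therefore differs from $m_{yz}$ by at most $M+6M\Lambda^2+3M\Lambda\le\Delta$.

Let $e=(u,v)$ with $u\in A_k$ and $v\in Z$. For every $y\in Y$, (\ref{gap}) gives
$$m_{yv}(u)=Q\,P(u,y,\bar v)/\pi(y,v)\le Q^2\pi(e).$$
Taking $z=v$ in the definition of $G$, we get $G(u)\le\Delta+Q^2\pi(e)$. The arc leaves $X_k$ only if $\Delta+1\le\theta\le G(u)$, which holds for at most $Q^2\pi(e)$ values of $\theta$.

Let now $u\in Y$ and $v\in A_k$. For every $z\in Z$,
$$m_{uz}(v)=Q-Q\,P(u,\bar v,\bar z)/\pi(u,z)\ge Q-Q^2\pi(e).$$
Taking $y=u$, we get $G(v)\ge Q-\Delta-Q^2\pi(e)$. The arc leaves $X_k$ only if $G(v)<\theta\le Q-\Delta-1$, and the same bound follows.

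Finally, let $e$ be inner. Choose $y$ attaining the maximum in $G(u)$. For this $y$, choose $z$ minimizing $h_{yz}(v)-\xi_z$. Then
$$G(u)\le h_{yz}(u)+\zeta_y-\xi_z,\qquad G(v)\ge h_{yz}(v)+\zeta_y-\xi_z.$$
Since $G$ takes integer values,
$$D(e)\le(G(u)-G(v))^+\le(h_{yz}(u)-h_{yz}(v))^+.$$
It remains to check that $(y,z)\in\Pi(e)$. We have $z\in Z(v,y)$ because $2M<3M$. For every $y'$, the number $\min_{z'}(h_{y'z'}(u)-\xi_{z'})$ lies between $g_{y'}(u)-M-3M\Lambda$ and $g_{y'}(u)+M$. As $2M+3M\Lambda<6M\Lambda$, we have $y\in Y(u)$.\eop

For a function $h$ on $A$ and a weight vector $w$, let
$$w(h)=\sum_{e=(u,v)}w_e\,(h(u)-h(v))^+,$$
where the sum is over the arcs within $A$. Put $\beta=(1-\varepsilon)^{-5}$ and $C_\ell=3\beta^\ell$. For $\ell\le b$,
$$C_\ell\le\frac3{1-5b\varepsilon}=\frac{24}7<4.$$

\begin{Theorem}\label{round}
For every weight vector $w$ that is admissible for $P$, the output of Algorithm 1 satisfies
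\begin{equation}\label{mgf}
\E\,e^{\lambda w(h)}\le\exp\Bigl(\lambda C_\ell\,Q\sum_ew_e\pi(e)\Bigr),
\end{equation}
where the sum is over the arcs within $A$.
\end{Theorem}
Proof. We use induction on $\ell$, for all $A$, $P$ and $w$ at once. If $|A|\le1$, which includes the case $\ell=0$, there are no arcs. Suppose $|A|\ge2$.

Fix a layer for which Steps 1(a)--(c) are executed. Let $f_k$ be the weight of the inner and border arcs that leave $X_k$. Let $I_k$ and $B_k$ be the sums of $w_e\pi(e)$ over all inner arcs and over all border arcs of the layer, respectively. We average first over the threshold, then over the recursive calls, and then over the shifts.

{\em The threshold.} Fix the shifts and the functions $h_{yz}$. The sum of $f_k$ over all values of $\theta$ is $\Phi=\sum w_eD(e)$, taken over the inner and border arcs. There are at least $Q-3\Delta=(1-\varepsilon)Q$ such values. The function $t\mapsto e^{\lambda t}-1$ is superadditive for $t\ge0$. Therefore
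\begin{equation}\label{theta}
\E_\theta\bigl[e^{\lambda f_k}-1\bigr]\le\frac{e^{\lambda\Phi}-1}{(1-\varepsilon)Q}.
\end{equation}

{\em The recursive calls.} Keep the shifts fixed. Let $w^{yz}_e=w_e$ if $e$ is inner and $(y,z)\in\Pi(e)$, and let $w^{yz}_e=0$ otherwise. By Property \ref{count},
$$\Phi\le Q^2B_k+\sum_{y,z}w^{yz}(h_{yz}).$$
The vectors $w^{yz}$ are fixed, and the functions $h_{yz}$ are independent. By Property \ref{cond} and (\ref{gap}), $w^{yz}$ is admissible for $P_{yz}$, and $\pi_{yz}\le Q\pi$. Applying the induction hypothesis to each pair gives $\E\,e^{\lambda\Phi}\le e^\sigma$, where
$$\sigma=\lambda Q^2\Bigl(B_k+C_{\ell-1}\sum_{e\ {\rm inner}}|\Pi(e)|\,w_e\pi(e)\Bigr).$$
We have $\sum_ew_e\pi(e)\le1$ by admissibility, and $|\Pi(e)|\le4b^2$. Thus $\sigma\le16b^2\lambda Q^2=\varepsilon$, and so $e^\sigma-1\le(1+\varepsilon)\sigma\le\sigma/(1-\varepsilon)$.

{\em The shifts.} By (\ref{theta}) and Property \ref{regular},
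\begin{equation}\label{layer}
\E\,e^{\lambda f_k}\le1+\frac{\E\,\sigma}{(1-\varepsilon)^2Q}\le\exp\bigl(\lambda Q\beta\,(B_k+C_{\ell-1}I_k)\bigr).
\end{equation}

We now add up the layers. By (\ref{diff}), the number of layers for which $e=(u,v)$ is a jumping arc is at most
$$(\kappa(u)-\kappa(v)-1)^+\le Q\pi(e).$$
Also, $(h(u)-h(v))^+$ is at most the number of sets $X_k$ that $e$ leaves. Hence
$$w(h)\le Q\sum_{e=(u,v):\ \kappa(u)>\kappa(v)}w_e\pi(e)+\sum_kf_k.$$
The variables $f_k$ are independent, so we may multiply the bounds (\ref{layer}). Consider the coefficient of $\lambda Qw_e\pi(e)$ in the resulting exponent. If both ends of $e$ lie in one layer, it is at most $\beta C_{\ell-1}=C_\ell$. Otherwise $e$ is never inner, and it is a border arc for at most two layers. Its coefficient is then at most $1+2\beta\le C_\ell$. This proves (\ref{mgf}).\eop

\subsection{The algorithm for min--max cuts}

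Let $\ell=\lceil\log N/\log M\rceil$, so that $N\le M^\ell$ and $\ell\le b$. Put
$$\alpha=4Q+\frac{\ln(20K)}{\lambda}=O(M^2\log^{13}N\,\log2K).$$

\noindent{\bf Algorithm 2.}

\smallskip\noindent{\bf Step 0.} Solve ${\rm LP}_\ell$. IF it is infeasible THEN report that there is no good cut. Otherwise let $P$ be a solution.

\smallskip\noindent{\bf Step 1.} Let $h:={\rm Round}(V,P)$. Among the sets $\{u:h(u)\ge\theta\}$, where $\theta$ is an integer with $h(v^-)<\theta\le h(v^+)$, let $X$ minimize $w^0(X)$. IF $w^0(X)\le4$ and $w^i(X)\le\alpha$ for all $i\ge1$ THEN RETURN $X$, ELSE repeat Step 1.

\begin{Theorem}\label{cut}
If ${\rm LP}_\ell$ is feasible, and in particular if a good cut exists, Algorithm 2 returns a cut $X$ with
$$w^0(X)\le4,\qquad w^i(X)=O(M^2\log^{13}N\,\log2K)\quad(1\le i\le K).$$
Its expected running time is $N^{O(\log N/\log M)}$ times a polynomial in the input length.
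\end{Theorem}
Proof. By Property \ref{accurate}, Step 1 considers at least $Q-2M\ge(1-\varepsilon)Q$ values of $\theta$. Each of the corresponding sets contains $v^+$ and not $v^-$.

If $(u,v)$ is forbidden, then $\pi(u,v)=0$, so the unit vector of this arc is admissible. For this vector the right-hand side of (\ref{mgf}) equals $1$. Hence $h(u)\le h(v)$ with probability one, and all the sets are cuts.

For any $w$, the weights of these cuts add up to at most $w(h)$. By (\ref{mgf}) and Markov's inequality,
$$\Pr[w^i(h)>\alpha]\le e^{4\lambda Q-\lambda\alpha}=\frac1{20K}.$$
By (\ref{mgf}) and Jensen's inequality, $\E\,w^0(h)\le24Q/7$. Therefore
$$\Pr[w^0(X)>4]\le\Pr[w^0(h)>4(1-\varepsilon)Q]\le\frac67\cdot\frac{40}{39}<0.88.$$
So each execution of Step 1 succeeds with probability at least $0.07$.

The recursion of Algorithm 1 has depth at most $\ell$, and each call makes at most $(Q+1)N^2=N^{O(1)}$ further calls. Step 1(b) needs at most two draws on average. Every value of a conditioned system is a ratio of two values of $P$. Together with the size of ${\rm LP}_\ell$, this gives the time bound.\eop

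For the min--max $s$--$t$ cut problem with integer costs, first check by a reachability test whether the optimum is zero. If it is not, divide all costs by a trial value, put $w^0=0$, and find by bisection the least integer value for which ${\rm LP}_\ell$ is feasible. Theorem \ref{cut} then gives an $\alpha$-approximation.

\subsection{The algorithm for a single machine}

Call an integer $L$ {\em accepted} if no window is empty and ${\rm LP}_\ell$ is feasible for the instance of Section 3.1, with $\ell$ as in Algorithm 2. By Property \ref{encode}, every $L\ge L^{\opt}$ is accepted.

\medskip\noindent{\bf Algorithm 3.}

\smallskip\noindent{\bf Stage 1.} The value $\max_j(r_j-d_j)-1$ is not accepted, and the value $\max_jr_j+\sum_ja_j-\min_jd_j$ is accepted. By bisection between them, find an accepted $L$ such that $L-1$ is not accepted.

\smallskip\noindent{\bf Stage 2.} Run Algorithm 2 for this $L$. Convert the cut to an assignment, and the assignment to a schedule $S$ by Property \ref{from}.

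\begin{Theorem}\label{single}
Let $2\le M\le n$. For every instance of the problem $1|r_j,prec,compressible(U)|L_{\max}$, Algorithm 3 returns a schedule $S$ of cost at most $5U$ and rate $O(M^2\log^{14}n)$ such that
$$L(S)\le L^{\opt}.$$
Its expected running time is $n^{O(\log n/\log M)}$ times a polynomial in the input length. In particular, rate $O(\log^{14}n)$ is achieved in quasi-polynomial time, and for every fixed $\delta>0$, rate $O(n^\delta)$ is achieved in polynomial time.
\end{Theorem}
Proof. Since $L-1$ is not accepted and $L^{\opt}$ is an integer, $L\le L^{\opt}$. By Theorem \ref{cut} and Property \ref{encode}, the assignment has cost at most $5U$ and load at most $10\alpha$. By Property \ref{from}, the schedule has rate $20\alpha$ and lateness at most $L$. The bounds follow from $N,K=O(n^2)$. For the last two claims take $M=2$ and $M=\lceil n^{\delta/3}\rceil$, respectively, where we may assume $\delta\le1$.\eop

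\subsection{The algorithm for dedicated machines}

Suppose now that each job $j$ has a fixed positive integer length $p_j$ and a prescribed machine. The jobs are non-preemptive, the order $\prec$ is arbitrary, and we minimize the makespan. No compression is allowed.

\begin{Theorem}\label{dedicated}
For $2\le M\le n$, the optimal makespan can be approximated within $O(M^2\log^{15}n)$ in the time stated in Theorem \ref{single}. In particular, there is an $O(\log^{15}n)$-approximation in quasi-polynomial time, and an $O(n^\delta)$-approximation in polynomial time for every fixed $\delta>0$.
\end{Theorem}
Proof. For an integer trial value $C\ge\max_jp_j$, let $p'_j=\lceil np_j/C\rceil$. Suppose $C$ is at least the optimum. A critical path has at most $n$ jobs, so the machine sequences of an optimal schedule give makespan at most $2n$ for the lengths $p'_j$, with integer starting times.

Create for each job a path $v^+=v_{j,0},\dots,v_{j,2n}=v^-$ and forbid its reversed arcs. The arc $(v_{j,\tau},v_{j,\tau+1})$ means that $j$ starts at time $\tau$. It is forbidden if $\tau+p'_j>2n$. For $i\prec j$ and $0\le\tau\le2n-p'_i$, forbid $(v_{i,\tau},v_{j,\tau+p'_i})$. For each machine and each unit interval, introduce a vector with weight $1$ on the arcs that make a job occupy this machine in this interval. Put $w^0=0$.

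Then $N,K=O(n^2)$, and a good cut exists whenever $C$ is at least the optimum. By bisection we find a value $C$, not larger than the optimum, for which ${\rm LP}_\ell$ is feasible. Algorithm 2 gives execution intervals in $[0,2n]$ that respect $\prec$, with at most $\alpha$ jobs on any machine in any unit interval.

We remove the overlaps as in \cite{SSW}. We claim that the jobs whose intervals lie in a dyadic interval $I$ can be scheduled feasibly in time $\alpha|I|(1+\log_2|I|)$. If $|I|=1$, these jobs are pairwise incomparable, and time $\alpha$ suffices. Otherwise schedule three groups one after another:
\begin{enumerate}
\item the jobs lying in the left half of $I$, recursively;
\item the jobs having the midpoint of $I$ in their interior;
\item the jobs lying in the right half of $I$, recursively.
\end{enumerate}
This order respects $\prec$. The jobs of the second group are pairwise incomparable, and each machine has at most $\alpha$ of them. They need time at most $\alpha|I|$, and the claim follows by induction.

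Apply the claim to $[0,T]$, where $T$ is a power of two with $2n\le T<4n$, and multiply all times by $C/n$. Since $p_j\le p'_jC/n$, we obtain a feasible schedule of length $O(\alpha C\log n)$.\eop

\section{A lower bound on the compression rate}

We use the {\em label cover} problem. An instance is a bipartite graph in which each edge has a non-empty list of allowed pairs of labels for its ends. The PCP theorem \cite{ALM} and the parallel repetition theorem \cite{Raz} give the following. For every integer $g\ge2$, a 3-SAT formula of length $\nu$ can be transformed in time $\nu^{O(\log g)}$ into a label cover instance with two properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a fraction $1/g^2$ of the edges.

Let $\gamma$ be a positive integer and $g=3\gamma+1$. Number the edges $1,\dots,m$, where we may assume $m\ge2$. By repeating entries, give all lists a common length $k$. An {\em option} $(i,o)$ is entry $o\in\{0,\dots,k-1\}$ of the list of edge $i$. A {\em selection} picks one option for each edge. A {\em test} is a set of $g$ options that belong to distinct edges with a common vertex and give this vertex $g$ distinct labels. We also count the empty set as a test, and let $K\le(mk)^g+1$ be the number of tests.

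\begin{Property}\label{tests}
If the formula is satisfiable, some selection contains at most one option of every test. Otherwise, every selection contains $g$ options of some test.
\end{Property}
Proof. In the first case, select options that agree with a satisfying labeling. For the second case, suppose a selection contains $g$ options of no test. Then it gives each vertex fewer than $g$ distinct labels. Choosing one of them at random for each vertex satisfies every edge with probability more than $1/g^2$, a contradiction.\eop

We now build a scheduling instance with $U=0$ and all $c_j=1$. Put
$$H=mg,\qquad q=3\gamma mH,\qquad T=mk^2K.$$
The time axis, starting at $0$, is divided into {\em bins} by {\em separators}, with a separator at each end. A separator is a unit job with $d_j=r_j+1$ and no precedence constraints. There are $T+k-1$ {\em wide} bins, each followed by $mq$ bins of length $1$. Wide bin number $t$ has length $2H$ if $k$ divides $t$, and length $mH$ otherwise.

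Each edge $i$ has a chain of jobs, released at time $0$ and due at the end of the last separator. The chain consists of $T$ {\em steps}. A step is one {\em main} job followed by $q$ unit jobs. The steps are grouped into {\em blocks} of $k$ consecutive steps, and the blocks into $mk$ {\em rounds} of $K$ consecutive blocks. In each round, every test is associated with one block. For $0\le o<k$, the main job of step $ek-o$ has length $H$ if $(i,o)$ belongs to the test of block $e$, and length $g$ otherwise.

\begin{Theorem}\label{hard}
Consider instances with $U=0$ whose precedence constraints are disjoint chains. For every constant $\gamma$, it is NP-hard to distinguish instances with $L^{\opt}\le0$ from those with no schedule of cost $0$, rate $\gamma$ and lateness at most $0$. For every $\delta>0$, no randomized quasi-polynomial algorithm achieves lateness at most $L^{\opt}$ at cost $0$ and rate $(\log n)^{1-\delta}$, unless all of NP has randomized quasi-polynomial algorithms.
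\end{Theorem}
Proof. A schedule of some rate yields one of any larger rate, so we may take $\gamma$ to be an integer.

Suppose the formula is satisfiable, and let $(i,o_i)$, $1\le i\le m$, be the selection from Property \ref{tests}. Put the main job of step $\tau$ of chain $i$ into wide bin $\tau+o_i$. Put the unit jobs of this step into the unit bins that follow. Each wide bin receives at most one job from each chain, and so a load of at most $mH$. Bin $ek$ receives at most one job of length $H$, and so a load of at most $H+mg=2H$. Hence $L^{\opt}\le0$.

Conversely, consider a schedule of cost $0$, rate $\gamma$ and lateness at most $0$. Each separator stays within its unit interval. So the jobs between the two separators of a bin of length $l$ have total initial length at most
$$\gamma(l+2)\le3\gamma l.$$
Before the first separator and after the last one, the bound is $\gamma$. Since $g>3\gamma$, all main jobs lie in wide bins. Two main jobs of one chain cannot share a bin, because at least $q=3\gamma mH$ unit jobs lie between them.

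It follows that the main job of step $\tau$ of chain $i$ lies in wide bin $\tau+o_i(\tau)$, where $o_i$ is non-decreasing with values in $\{0,\dots,k-1\}$. These $m$ functions together increase fewer than $mk$ times. Hence all of them are constant during some round, and their values in that round form a selection.

If this selection contained $g$ options of the test of a block $e$ of the round, then bin $ek$ would contain $g$ jobs of length $H$. This is impossible, as $gH>3\gamma H\ge\gamma(2H+2)$. By Property \ref{tests}, the formula is satisfiable.

The construction takes time $\nu^{O(g\log g)}$, which also bounds $n$. For constant $\gamma$ this is polynomial. For the second claim, take $\gamma=\lceil(\log\nu)^c\rceil$ with a constant $c$ such that $(c+2)(1-\delta)\le c$, where we may assume $\delta<1$. For large $\nu$ we have $\log n\le(\log\nu)^{c+2}$. Thus the reduction is quasi-polynomial and $(\log n)^{1-\delta}\le\gamma$.\eop

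\section{Conclusion}

With precedence constraints, the compression rate that a quasi-polynomial algorithm needs in order to reach the optimal lateness on one machine lies between $(\log n)^{1-\delta}$ and $O(\log^{14}n)$, the lower bound holding under a standard complexity assumption. For independent jobs it is constant. The upper bound comes from a general rounding theorem for directed cuts, which also gives polylogarithmic ratios for min--max $s$--$t$ cuts and for scheduling on dedicated machines.

Three questions remain. We did not try to minimize the exponent $14$ or the constants, which are far too large for practical use, and the true exponent is unknown. In polynomial time we obtain rate $O(n^\delta)$ but not a polylogarithmic rate. Finally, we do not know whether the cost $5U$ in Theorem \ref{single} can be lowered to $U$.

\end{document}
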